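# A Closed-Form Rate-Optimal Predictor for Stationary Renewal Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Jiang, and Wu [8] showed that the minimax one-step Kullback–Leibler (KL) risk of stationary binary renewal processes has order $n^{-1/2}$. Two recent papers [2, 13] attain this order in polynomial time, using dynamic programs that sum a block code over all continuations of the observed word. We show that no such sum is needed. If the current age is $a$, and this age has so far been followed by $u$ ones and $z$ zeros, predict a one with probability
$$\frac{2u+1}{2u+2z+a+2}.$$
The product of these predictions telescopes, giving pointwise regret at most $2\sqrt N+O(\log N)$ at every horizon $N$. Averaging the rule over suffixes takes $O(n)$ arithmetic operations and gives risk at most $2n^{-1/2}+O(\log n/n)$ for every finite-mean gap law. Together with a short lower bound by time reversal, this yields a self-contained proof of the main theorem of [13], with better upper and lower constants.

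## 1 Introduction

Once a renewal has been seen, the next symbol of a renewal process depends on the past only through the age, the number of zeros since the last renewal. The obvious predictor therefore counts what happened at the same age before. We ask whether counting alone can reach the minimax rate when nothing is known about the gap law except that its mean is finite.

Han et al. [8] determined that rate to be $\Theta(n^{-1/2})$ and asked for an efficient predictor. They suggested an empirical hazard, but noted that it appears hard to analyze without assumptions on the gap law. The solutions of Chen and Ma [2] and of [13] go another way. Each bounds the redundancy of a block code by counting integer partitions. It then computes the code's conditionals by a dynamic program over future gaps, and controls the unobserved past by mutual information.

**Contributions.** We reprove all parts of Theorem 2.2 of [13] without these three steps.

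- We smooth the empirical hazard with a pseudo-count that grows linearly in the age. A product formula, checked by induction, and one integral bound its regret. The rule is an explicit fraction, so polynomial running time is immediate. The fixed-time predictor uses $O(n)$ arithmetic operations, compared with $O(n^3)$ in [2] and $O(n^5)$ in [13].

- The regret bound holds against the law of a block conditioned on any past. The passage from regret to one-step risk then needs no memory term.

- For the lower bound, we read the history backward and let independent bits choose the gap lengths. Flipping an unused bit leaves the history unchanged, so no posterior has to be computed.

Section 2 states the theorem. Sections 3 and 4 present the predictor and its guarantees, and Section 5 discusses earlier work and scope. The complete proofs are in five short appendices after the references.

## 2 Model, boundary condition, and main result

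This section fixes the model, records three properties of its likelihood, and states the theorem. Logarithms are natural. We write $x_i^j=(x_i,\dots,x_j)$, which is empty if $i>j$, and $x^j=x_1^j$. The KL divergence between Bernoulli laws with parameters $p$ and $q$ is $d(p\|q)$.

Let $\mu$ be a law on the positive integers with mean $m_\mu<\infty$ and tail $\overline F_\mu(a)=\sum_{g>a}\mu(g)$. All suprema over $\mu$ range over such laws. Take independent variables $T_0,T_1,\dots$ with
$$\mathbb P(T_0=t)=\frac{\overline F_\mu(t-1)}{m_\mu}\quad(t\ge1),\qquad T_1,T_2,\ldots\sim\mu .$$
The stationary renewal process $(X_t)_{t\ge1}$ has ones at $T_0,\ T_0+T_1,\dots$ and zeros elsewhere. Its law is $P_\mu$.

The *age* $a(y)$ of a binary word $y$ is its number of trailing zeros. In particular, $a(0^t)=t$ for $t\ge0$. If the ones of $y$ are at $t_0<\dots<t_K$, then
$$P_\mu(y)=\frac{\overline F_\mu(t_0-1)\,L_\mu(y)\,\overline F_\mu(a(y))}{m_\mu},\qquad L_\mu(y):=\prod_{i=1}^K\mu(t_i-t_{i-1}).\tag{2.1}$$
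We set $L_\mu(y)=1$ when $y$ has fewer than two ones. Formula (2.1) has three consequences.

**(P1) Hazard.** After a positive-probability history $x$ that contains a one, the next symbol is a one with probability $h_\mu(a(x))$, where $h_\mu(a):=\mu(a+1)/\overline F_\mu(a)$.

**(P2) Reversal.** A word and its reversal have the same probability, because (2.1) treats leading and trailing zeros alike.

**(P3) Domination.** For all words $x,y$, we have $P_\mu(xy)\le P_\mu(x)L_\mu(y)$. This is trivial if $y$ has no one. Otherwise $y$ begins with $0^\ell1$ for some $\ell$, and $P_\mu(xy)=P_\mu(x0^\ell1)L_\mu(y)\overline F_\mu(a(y))$.

A predictor $\widehat q_n$ maps $\{0,1\}^n$ to $[0,1]$, possibly using private randomness, which is included in all expectations. Its risk and the minimax risk are
$$\mathcal R_n(\widehat q_n,\mu):=\mathbb E_\mu\, d\big(P_\mu(X_{n+1}=1\mid X^n)\,\|\,\widehat q_n(X^n)\big),\qquad \mathfrak R_n:=\inf_{\widehat q_n}\sup_\mu\mathcal R_n(\widehat q_n,\mu).$$
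Property (P1) does not extend to the history $0^n$. Using the hazard as the target there as well gives the auxiliary quantity of [13],
$$\mathfrak R_n^{\rm haz}:=\inf_{\widehat q_n}\sup_\mu\mathbb E_\mu\, d\big(h_\mu(a(X^n))\,\|\,\widehat q_n(X^n)\big).$$
A deterministic family $(\widehat q_n)$ is *uniform polynomial-bit-time* if a single Turing machine computes $\widehat q_n(x^n)$ from $(n,x^n)$, exactly as a ratio of two integers, in $\mathrm{poly}(n)$ steps.

**Question 2.1 (after Han–Jiang–Wu).** Can a predictor built from empirical hazards have risk $O(n^{-1/2})$ uniformly over all finite-mean gap laws?

Our regret bound is
$$\rho_N:=2\sqrt N+\log\big(2e(N+1)N^{3/2}\big),$$
and the constants of [13] are
$$c_{\rm p}:=\pi\sqrt{2/3},\qquad B_N:=c_{\rm p}\sqrt N+\log(N+1)+\log\Big(1+\frac{2\sqrt N}{c_{\rm p}}\Big).$$

**Theorem 2.2 (Minimax rate and closed-form attainment).** *For every $n\ge1$,*
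$$\mathfrak R_n^{\rm haz}=\log2.\tag{2.2}$$
*The deterministic family defined in (3.3) is uniform polynomial-bit-time and satisfies, for every $n\ge1$,*
$$\mathfrak R_n\le\sup_\mu\mathcal R_n(\widehat q_n,\mu)\le\frac{\rho_{n+1}}{n+1}\le\frac{B_{n+1}+\log(n+2)}{n}\le\Big(\frac{2\pi}{\sqrt3}+3\sqrt2\Big)\frac1{\sqrt n}.\tag{2.3}$$
*For every $n\ge25$,*
$$\mathfrak R_n\ge\frac1{28\sqrt n}.\tag{2.4}$$
*Hence $\mathfrak R_n=\Theta(n^{-1/2})$, and this family attains the rate.*

This contains Theorem 2.2 of [13]. The additional term $\rho_{n+1}/(n+1)$ lowers the leading upper constant from $c_{\rm p}\approx2.565$ to $2$. The lower bound in [13] requires $n\ge600$ and has constant $11(\log2-1/2)/40600<1/28$.

**Proof architecture.** The sequential predictions multiply to an explicit product, which is at least $e^{-\rho_N}L_\mu$. By (P3), the same regret bound holds against the law of a block given its past, and averaging over suffixes yields (2.3). Both lower bounds compare two gap laws that have different hazards after the same history.

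## 3 Construction and exact algorithm

We define the sequential rule, state its product formula and regret, and then form the fixed-time predictor.

Say that the symbol $y_t$ of a word $y$ *occurs at age* $a(y^{t-1})$. Let $u_a=u_a(y)$ and $z_a=z_a(y)$ count the ones and the zeros of $y$ that occur at age $a$. At the current age $a=a(y)$, put
$$q(1\mid y):=\frac{2u_a+1}{D(y)},\qquad q(0\mid y):=\frac{2z_a+a+1}{D(y)},\qquad D(y):=2u_a+2z_a+a+2.\tag{3.1}$$
The rule assigns to a word the probability $Q(y):=\prod_t q(y_t\mid y^{t-1})$.

The pseudo-counts are chosen so that the numerator used for a zero is exactly two less than the *next* denominator. Pairing each numerator with the next denominator then makes the product telescope. Write $(\frac12)_c:=\prod_{i=0}^{c-1}(i+\frac12)$.

**Lemma 3.1 (Product formula).** *If $y$ has $k$ ones, then*
$$\frac{Q(y)}{D(y)}=\frac{1}{2(k+1)!}\ \prod_{a\ge0}\big(\tfrac12\big)_{u_a}\ \prod_{a\ge0}\frac{a+1}{2z_a+a+1}.\tag{3.2}$$

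For a word of length $N$, the factorial and the first product together dominate $L_\mu(y)$ up to a polynomial factor. The last product is at least $e^{-2\sqrt N}$, because the word has at most $N$ zeros. Appendix B proves the lemma and these two estimates, which give the following bound.

**Proposition 3.2 (Pointwise regret).** *For all $N\ge1$, $y\in\{0,1\}^N$, and $\mu$,*
$$L_\mu(y)\le e^{\rho_N}Q(y).$$

The fixed-time predictor applies (3.1) to each suffix of the history, including the empty one, and averages:
$$\widehat q_n(x^n):=\frac1{n+1}\sum_{t=0}^{n}q\big(1\mid x_{n-t+1}^n\big).\tag{3.3}$$
Each summand is found by counting and is a ratio of positive integers at most $3n+2$. The family is therefore uniform polynomial-bit-time. Appendix C shows that a single scan produces all the summands.

## 4 Statistical guarantees

We now turn regret into one-step risk and state the converse. The first step compares $Q$ with the law of a future block given the history.

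**Lemma 4.1 (Regret to risk).** *Let $N=n+1$ and $Y=X_{n+1}^{n+N}$. The predictor (3.3) satisfies*
$$\mathcal R_n(\widehat q_n,\mu)\le\frac1N\,\mathbb E_\mu\log\frac{P_\mu(Y\mid X^n)}{Q(Y)}.$$

The proof, in Appendix D, uses only convexity, stationarity, and the chain rule. By (P3) and Proposition 3.2, $P_\mu(Y\mid X^n)\le L_\mu(Y)\le e^{\rho_N}Q(Y)$. Hence
$$\sup_\mu\mathcal R_n(\widehat q_n,\mu)\le\frac{\rho_{n+1}}{n+1}.\tag{4.1}$$
The all-zero history needs no separate treatment.

For the converse, take $k=\lceil\sqrt n\rceil$ disjoint pairs of consecutive gap lengths in $(2k,4k]$, and let one bit select a length from each pair. A history contains at most $k/2$ complete gaps, so any given bit goes unused with probability at least $1/2$. That bit still decides whether the hazard at the corresponding age is zero. Each bit thus contributes order $k^{-2}$ to the risk, and the $k$ contributions add. Appendix E gives the details.

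**Proposition 4.2 (Lower bound).** *For $n\ge25$, every possibly randomized predictor satisfies*
$$\sup_\mu\mathcal R_n(\widehat q_n,\mu)\ge\frac{\log2}{16\lceil\sqrt n\rceil}.$$

## 5 Related work, scope, and limitations

This section identifies the borrowed ingredients and the limits of the result.

### 5.1 Coding, prediction, and hazard priors

Csiszár and Shields [4] proved that renewal processes have redundancy $\Theta(\sqrt N)$, and Flajolet and Szpankowski [5] refined the asymptotics. Bounding the likelihood by the maximized multinomial likelihood of the complete gaps comes from this literature. Context-tree weighting is efficient but loses a logarithmic factor [6].

The closest works are [13] and Chen and Ma [2]. The former computes prefix marginals of a normalized likelihood envelope. The latter does so for the code that is uniform over types, and cites [8] for the lower bound. Both codes depend on the horizon, and both algorithms need a marked recurrence to handle the unfinished gap. An add-one hazard estimator appears in [13, Appendix H], but it requires a known bound on the support.

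Suffix averaging is due to Han, Jana, and Wu [7] for Markov chains and to Han, Jiang, and Wu [8] for infinite memory. Lemma 4.1 is a variant of their reduction that keeps the redundancy and memory terms together.

Rule (3.1) belongs to a classical Bayesian family. It is the posterior mean of the hazard under independent priors $h(a)\sim\mathrm{Beta}(\frac12,\frac{a+1}2)$, with a renewal imagined at time zero. Independent beta priors on discrete hazards appear in [3, 9], and the pseudo-count $\frac12$ is that of Krichevsky and Trofimov [10]. The induced prior on $\mu$ is the stick-breaking law $\mathrm{GEM}(\frac12,0)$ [12], and product formulas for samples from GEM laws are well studied [11]. What we have not found in earlier work is that this prior has $O(\sqrt N)$ regret on renewal processes. Our proofs do not use the Bayesian interpretation.

The lower bound is an application of Assouad's hypercube method [1]. Uniform laws on a random support of size $\Theta(\sqrt n)$ are also used in [13], where the posterior is estimated with both censoring factors present. Pairing the gap lengths and reversing time avoids that estimate. The proof of (2.2) is the two-point argument of [13], slightly shortened.

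### 5.2 Scope and limitations

As in [2, 8, 13], the risk is averaged over stationary histories. We do not claim that the constants are optimal, and we prove the fixed-time bound only for the averaged rule (3.3).

The unaveraged rule has a cumulative guarantee. Since $P_\mu\le L_\mu$, its pathwise log-loss regret is at most $\rho_N$ for all $N$ simultaneously, without the dyadic restarts of [13]. The adaptive rates and the cumulative lower bound of [13] lie outside its main theorem and are not treated here.

## A The substituted hazard at the boundary

*Proof of (2.2).* The constant prediction $\frac12$ loses at most $\log2$ against any target.

For the converse, let $M>n+1$ and $0\le p<1$, and let $\mu_p$ put mass $p$ on $n+1$ and mass $1-p$ on $M$. Then $h_{\mu_p}(n)=p$. Since $\mathbb P(T_0\le n)\le n/m_\mu$, the history $0^n$ has probability tending to one as $M\to\infty$, under both $\mu_0$ and $\mu_p$. With $H_2$ the binary entropy, every output $q$ satisfies
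$$d(0\|q)+d(p\|q)\ge p\log\frac1{q(1-q)}-H_2(p)\ge p\log4-H_2(p).$$
The predictor's output on $0^n$ has the same law in both models. Averaging the two risks and letting $M\to\infty$ gives $\mathfrak R_n^{\rm haz}\ge p\log2-H_2(p)/2$. Now let $p\uparrow1$. ∎

## B Regret of the smoothed hazard rule

*Proof of Lemma 3.1.* Both sides of (3.2) equal $\frac12$ for the empty word. Suppose that $y$ has age $a$ and $k$ ones, and let $u_a,z_a$ be its counts.

In $y0$, the symbols occurring at age $a+1$ are exactly the successors of the $z_a$ zeros of $y$ that occur at age $a$. In $y1$, the symbols occurring at age $0$ are the first symbol and the successors of the $k$ ones of $y$. Thus
$$D(y0)=2z_a+a+3,\qquad D(y1)=2k+4.$$
By (3.1),
$$\frac{Q(y0)}{D(y0)}=\frac{Q(y)}{D(y)}\cdot\frac{2z_a+a+1}{2z_a+a+3},\qquad \frac{Q(y1)}{D(y1)}=\frac{Q(y)}{D(y)}\cdot\frac{u_a+\frac12}{k+2}.$$
Appending a zero increases $z_a$ by one, and appending a one increases $u_a$ and $k$ by one. The right side of (3.2) therefore changes by the same factors. ∎

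*Proof of Proposition 3.2.* We first bound the last product in (3.2). Let $b=2\sqrt N$. The intervals $J_a=[a+1,\,a+1+2z_a]$, $a\ge0$, have total length at most $2N$, and a point $s>0$ lies in at most $s$ of them. Since $\frac1s\le\frac1b+(\frac1s-\frac1b)_+$,
$$\sum_{a\ge0}\log\frac{2z_a+a+1}{a+1}=\sum_{a\ge0}\int_{J_a}\frac{ds}s\le\frac{2N}b+\int_0^b s\Big(\frac1s-\frac1b\Big)ds=\frac{2N}b+\frac b2=2\sqrt N .$$
Let $y$ have $k$ ones. As $D(y)\ge2$, Lemma 3.1 gives
$$Q(y)\ge\frac{e^{-2\sqrt N}}{(k+1)!}\prod_{a\ge0}\big(\tfrac12\big)_{u_a}.\tag{B.1}$$

If $k\le1$, then $L_\mu(y)=1$ and $Q(y)\ge e^{-2\sqrt N}/4\ge e^{-\rho_N}$.

Otherwise there are $K=k-1\ge1$ gaps between consecutive ones. Let $c_g$ of them have length $g$. Then $u_{g-1}=c_g$, except that the first one of $y$ raises a single count by one, which multiplies the product in (B.1) by at least $\frac12$. Concavity gives $\log(i+\frac12)\ge\int_i^{i+1}\log s\,ds$, and hence $(\frac12)_c\ge(c/e)^c$, with $0^0=1$. Therefore
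$$2\prod_{a}\big(\tfrac12\big)_{u_a}\ge\prod_g\Big(\frac{c_g}e\Big)^{c_g}=\Big(\frac Ke\Big)^K\prod_g\Big(\frac{c_g}K\Big)^{c_g}\ge\Big(\frac Ke\Big)^KL_\mu(y).$$
The last step holds because the empirical frequencies maximize $\prod_g\mu(g)^{c_g}$. Finally, $k\le N$ and Stirling's bound $K!\le e\sqrt K(K/e)^K$ give
$$(k+1)!=(k+1)\,k\,K!\le e(N+1)N^{3/2}\Big(\frac Ke\Big)^K.$$
Substituting the last two displays into (B.1) yields $Q(y)\ge e^{-\rho_N}L_\mu(y)$. ∎

## C Exact evaluation in one scan

Theorem 2.2 needs only the polynomial bound noted after (3.3). The following refinement gives the linear operation count.

**Proposition C.1.** *The value (3.3) can be computed exactly with $O(n)$ integer operations and $O(n^2\log^2n)$ bit operations.*

*Proof.* Let $A=a(x^n)$. For $t\le A$ the suffix is $0^t$, and its summand is $1/(t+2)$. Every longer suffix has age $A$, so only $u_A$ and $z_A$ are needed. Such a suffix starts with a piece $0^\ell1$, which contributes $\mathbf 1\{\ell=A\}$ to $u_A$ and $\mathbf 1\{\ell>A\}$ to $z_A$.

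Prepending a zero replaces $\ell$ by $\ell+1$ and changes no other contribution. Prepending a one keeps all contributions and adds a new initial piece with $\ell=0$. A right-to-left scan therefore finds each summand with $O(1)$ operations.

Adding the fractions without reduction takes $O(n)$ further operations. Each is an addition of $O(n\log n)$-bit integers or a multiplication of such an integer by one of $O(\log n)$ bits. ∎

## D From regret to one-step risk

*Proof of Lemma 4.1.* The risk is the expected log loss minus the conditional entropy of the next symbol:
$$\mathcal R_n(\widehat q_n,\mu)=\mathbb E\Big[-\log\Big(\frac1N\sum_{t=0}^nq(X_{n+1}\mid X_{n-t+1}^n)\Big)\Big]-H(X_{n+1}\mid X^n).$$
By convexity of $-\log$ and stationarity, the first term is at most
$$\frac1N\sum_{t=0}^n\mathbb E\big[-\log q(Y_{t+1}\mid Y^t)\big]=\frac1N\,\mathbb E[-\log Q(Y)].$$
For the second term, apply the chain rule, drop part of the conditioning, and use stationarity:
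$$\mathbb E[-\log P_\mu(Y\mid X^n)]=\sum_{t=0}^nH(X_{n+t+1}\mid X_1^{n+t})\le\sum_{t=0}^nH(X_{n+t+1}\mid X_{t+1}^{n+t})=N\,H(X_{n+1}\mid X^n).$$
Combining the two bounds proves the lemma. ∎

## E A matching-order lower bound by time reversal

We use the two-point inequality
$$d(0\|q)+d(p\|q)\ge p\log2\qquad(0<p\le1,\ 0\le q\le1).\tag{E.1}$$
To check it, subtract $p\log 2$ from the left side and apply $s\log(s/t)\ge s-t$ to each term:
$$\log\frac1{1-q}+p\log\frac p{2q}+(1-p)\log\frac{1-p}{1-q}\ge q+(p-2q)+(q-p)=0.$$

*Proof of Proposition 4.2.* Let $k=\lceil\sqrt n\rceil$. Since $n\ge25$, we have $k\le\frac65\sqrt n$ and $4k\le n$. For $\sigma\in\{0,1\}^k$, let $\mu_\sigma$ be uniform on the $k$ lengths
$$2k+2i-\sigma_i,\qquad i=1,\dots,k.$$
These lie in $(2k,4k]$, so $m_{\mu_\sigma}\le4k$. Put $a_i=2k+2i-2$ and $w_i=k-i+1$. For every $\sigma$,
$$\overline F_{\mu_\sigma}(a_i)=\frac{w_i}k,\qquad h_{\mu_\sigma}(a_i)=\frac{\sigma_i}{w_i},\qquad \mathbb P(T_0=a_i+1)\ge\frac{w_i}{4k^2}.\tag{E.2}$$

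By (P2), we may generate $X^n$ backward, placing its ones at the positive members of the sequence $n+1-T_0,\ n+1-T_0-T_1,\dots$. For $j\ge1$, write $T_j=2k+2I_j-\sigma_{I_j}$, where the $I_j$ are uniform on $\{1,\dots,k\}$ and independent of each other and of $T_0$. Any collection of more than $k/2$ gaps has total length above $k^2\ge n$. Hence the history is determined by $T_0$, $\sigma$, and $I=(I_1,\dots,I_{\lfloor k/2\rfloor})$.

Let $\xi_i(I,\sigma)$ be the history obtained when $T_0=a_i+1$. Since $a_i+1\le4k\le n$, it contains a one and has age $a_i$. Keeping only these $k$ values of $T_0$, we obtain from (P1) and (E.2)
$$\mathcal R_n(\widehat q_n,\mu_\sigma)\ge\sum_{i=1}^k\frac{w_i}{4k^2}\ \mathbb E\, d\Big(\frac{\sigma_i}{w_i}\,\Big\|\,\widehat q_n(\xi_i(I,\sigma))\Big).\tag{E.3}$$

Now average over a uniform $\sigma$, independent of $I$. By the union bound, $i$ is absent from $I$ with probability at least $\frac12$. For such an $I$, flipping $\sigma_i$ changes neither $\xi_i(I,\sigma)$ nor the law of the predictor's output. By (E.1), the loss averaged over the two values of $\sigma_i$ is then at least $(\log2)/(2w_i)$. Thus the average of (E.3) is at least
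$$\sum_{i=1}^k\frac{w_i}{4k^2}\cdot\frac12\cdot\frac{\log2}{2w_i}=\frac{\log2}{16k},$$
and some $\mu_\sigma$ has at least this risk. ∎

*Proof of Theorem 2.2.* Appendix A proves (2.2). Proposition 4.2 gives (2.4), since $16\lceil\sqrt n\rceil\le19.2\sqrt n$ and $28\log2>19.2$. Computability was shown after (3.3). The first inequality in (2.3) holds by definition, and the second is (4.1).

It remains to compare constants. Let $N=n+1$. Using $\frac52<c_{\rm p}<e$ and then the arithmetic–geometric mean inequality,
$$B_N+\log(N+1)-\rho_N\ge(c_{\rm p}-2)\sqrt N-\log(e\,c_{\rm p})\ge\frac{\sqrt N}2-2\ge-\frac2{\sqrt N}\ge-\frac{\rho_N}N .$$
This rearranges to the third inequality in (2.3). For the fourth, $c_{\rm p}\sqrt{n+1}\le(2\pi/\sqrt3)\sqrt n$, and each of the three logarithms in $B_{n+1}+\log(n+2)$ is at most $\log(n+2)\le\sqrt{2n}$. ∎
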